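# Dominating Classes and the Cost of Multicategory Learning

Claude

*Autonomous unpublished manuscript*

Multicategory ψ-learning fits $k$ decision functions at once, whereas many methods fit only a few at a time. We determine when the second approach works and what it costs. Suppose that the model contains the Bayes rule, that the most probable class leads by a fixed amount, and that its probability is at least $p$, where $1/t<p<1/(t-1)$. We propose a reweighting scheme that solves only $t$-class problems. Up to logarithmic factors its Bayesian regret is of order $k^t/n$, against $k/n$ for ψ-learning. Both the subproblem size and the exponent are optimal among black-box reductions that make subexponentially many calls. In particular, $p=1/2$ is the exact threshold for reduction to binary classification. For linear classification in fixed dimension with a dominating class, the scheme runs in polynomial time. Under the planted clique hypothesis, no exponent below 2 is attainable in polynomial time in all fixed dimensions. The rate $k^2/n$, which Liu and Shen conjectured to be nearly optimal, is therefore a computational limit rather than a statistical one.

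KEY WORDS: Bayesian regret; Computational lower bound; One-versus-one; Planted clique; ψ-learning; Reduction.

## 1. INTRODUCTION

A classifier for $k$ classes can be trained in one piece or assembled from smaller classifiers, usually binary ones (Allwein, Schapire, and Singer 2000). The case for the first approach often refers to a *dominating class*, one whose conditional probability exceeds $1/2$. Without such a class, the one-versus-rest support vector machine and the machine of Crammer and Singer (2001) need not be Fisher consistent (Lee, Lin, and Wahba 2004; Zhang 2004; Liu 2007). These results concern particular losses. They do not say whether a better use of binary classifiers could succeed.

Liu and Shen (2006) introduced multicategory ψ-learning, which trains all classes together. Its theory requires the Bayes partition to be simple, but it needs no model for the conditional probabilities. For a linear example with sample size $n$, they obtained the rate $k^2\log n/n$ and conjectured that it is nearly optimal. Their theory describes the global minimizer of a nonconvex criterion, which the available algorithm (Liu, Shen, and Doss 2005) is not guaranteed to find quickly. Two questions remain. Is simultaneous training necessary for such accuracy, and how much of that accuracy can be computed?

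Later work addresses related questions. Beygelzimer, Langford, and Ravikumar (2009) gave reductions that are consistent when every binary problem is solved to its own Bayes risk. When only the partition is modeled, however, those binary Bayes rules can be arbitrarily complicated. Daniely, Sabato, and Shalev-Shwartz (2012) showed that simultaneous and all-pairs linear classifiers in $\mathbb R^d$ have dimensions of about $kd$ and $k^2d$. This controls their estimation errors, but it does not make pairwise training consistent under noise, nor does it limit other reductions. Diakonikolas, Iakovidis, and Ma (2026) and Diakonikolas, Kane, and Ma (2026) gave efficient methods for Gaussian and log-concave inputs, with guarantees that approximate the optimal error rather than converge to it. Diakonikolas, Ma, Ren, and Tzamos (2025) proved statistical query hardness for three classes as the dimension grows.

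We show that the largest conditional probability governs reducibility. If it is bounded below by $p>1/t$, then $t$-class subproblems suffice and give the rate $k^t/n$. If $p<1/(t-1)$, then smaller subproblems do not suffice, and no subproblems of bounded size improve this rate. These lower bounds need no complexity assumption, and they allow arbitrary losses, weights, relabelings, and adaptive choices. For linear classification with a dominating class, we also prove a conditional lower bound against all polynomial-time methods, which matches the exponent 2 of our scheme. Gaps between statistical and computational rates are known in sparse problems (Berthet and Rigollet 2013; Daniely, Linial, and Shalev-Shwartz 2013). Here the dimension is fixed, and the gap comes from the number of classes.

Section 2 describes the method. Section 3 develops the upper and lower bounds. Section 4 works through a three-class example, and Section 5 discusses limitations. All proofs are in the Appendix.

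## 2. METHODOLOGY

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in S\times[k]$, where $[k]=\{1,\dots,k\}$ and $n,k\ge2$. Write $P_j(x)=P(Y=j\mid X=x)$. Let $\bar h(x)=\operatorname{argmax}_jP_j(x)$ be the Bayes rule, let $P_{\max}(x)$ be the largest conditional probability, and let $\Delta(x)$ be its lead over the second largest. Ties in an argmax over classes go to the smallest index. The Bayesian regret of a classifier $h$ is
$$e(h)=P(h(X)\ne Y)-P(\bar h(X)\ne Y)=E[P_{\max}(X)-P_{h(X)}(X)].$$

Each decision function is chosen from a class $\mathcal F_0$ of real functions on $S$. A vector $\mathbf f\in\mathcal F_0^k$ gives the classifier $h_{\mathbf f}=\operatorname{argmax}_jf_j$. For $T\subset[k]$, put $h_{\mathbf f,T}=\operatorname{argmax}_{j\in T}f_j$ and $\mathcal H_T=\{h_{\mathbf f,T}:\mathbf f\in\mathcal F_0^k\}$. The usual measurability conditions are assumed.

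Multicategory ψ-learning takes a minimizer $\hat{\mathbf f}$, over some $\mathcal F\subset\mathcal F_0^k$, of
$$J(\mathbf f)+C\sum_{i=1}^n\psi\Big(f_{Y_i}(X_i)-\max_{j\ne Y_i}f_j(X_i)\Big).\tag{1}$$
We require only that $J\ge0$ and $2I(u\le0)\le\psi(u)\le2I(u<1)$. Let $e_\psi(\mathbf f)$ be half the expected ψ-loss minus the Bayes error.

### 2.1 Motivation

Suppose that $\bar h=h_{\mathbf f}$. The comparison of $f_j$ with $f_l$ is then correct wherever $j$ or $l$ is the Bayes class. Elsewhere it need not agree with the sign of $P_j-P_l$. One-versus-one training uses observations from both regions, so the irrelevant region can displace the fitted boundary however large the sample is.

Our remedy gives each observation one unit of weight, to be divided among the subproblems that involve its label. The weight moves toward the subproblems in which the observation fares worst. An observation with a wrong label then tends to spend its weight against the Bayes class, where it is outvoted.

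### 2.2 Reweighted $t$-Class Learning

Fix $2\le t\le k$. Let $T$ range over the $K=\binom kt$ subsets of $[k]$ of size $t$. For rounds $r=1,\dots,R$, where $R=n^2$, carry out two steps.

*Step 1.* For each $i$, define weights on $\{T:T\ni Y_i\}$, summing to 1, by
$$\lambda_i^r(T)\propto(1-1/n)^{\#\{r'<r\,:\,h_T^{r'}(X_i)=Y_i\}}.$$

*Step 2.* For each $T$, solve the weighted $t$-class problem
$$h_T^r\in\operatorname*{argmax}_{h\in\mathcal H_T}\sum_{i:\,Y_i\in T}\lambda_i^r(T)\,I(h(X_i)=Y_i).\tag{2}$$

Finally, set
$$\hat F_j(x)=\min_{T\ni j}\frac1R\sum_{r=1}^RI(h_T^r(x)=j),\qquad\hat h(x)=\operatorname*{argmax}_j\hat F_j(x).\tag{3}$$

For $t=2$ this is repeated one-versus-one training. The exponential weights come from boosting (Freund and Schapire 1997). Unlike boosting, the scheme never moves weight from one observation to another, so noisy observations cannot accumulate influence.

### 2.3 Computation

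The scheme solves $Kn^2$ subproblems and has no tuning parameter other than $t$.

Suppose that $\mathcal F_0$ consists of the affine functions on $\mathbb R^d$. The labels that $h_{\mathbf f,T}$ assigns to $n$ points are determined by the signs of $H=n\binom{|T|}2$ linear forms in $D=|T|(d+1)$ variables. By the standard count of faces of a hyperplane arrangement, the number of sign vectors is at most
$$\sum_{i\le D}2^i\binom Hi\le(2H+1)^D\le(nk)^{2(d+1)|T|}.\tag{4}$$
They can be listed by adding one form at a time and checking feasibility by linear programming. For fixed $d$ and $t$, the scheme therefore runs in time polynomial in $n$, $k$, and the bit length of the data.

## 3. STATISTICAL LEARNING THEORY

We use three assumptions.

*Assumption A* (Top probability). $P_{\max}(X)\ge p$ almost surely.

*Assumption B* (Boundary behavior). For some $\delta_0\in(0,1]$ and $\alpha\in(0,\infty]$, $P(\Delta(X)<\delta)\le(\delta/\delta_0)^\alpha$ for $0<\delta\le\delta_0$. The case $\alpha=\infty$ means that $\Delta(X)\ge\delta_0$ almost surely.

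*Assumption C* (Complexity). For some $V\ge1$ and every $T\subset[k]$, the class $\mathcal H_T$ labels any $n$ points in at most $(nk)^{V|T|}$ ways.

Assumption B is the boundary condition of Liu and Shen (2006), reparameterized. Assumption C holds if $|\mathcal F_0|\le2^V$. By (4), it holds for affine functions with $V=2(d+1)$. Put $\bar\alpha=(\alpha+1)/(\alpha+2)$, with $\bar\alpha=1$ when $\alpha=\infty$.

### 3.1 Statistical Properties

By (3), $\sum_{j\in T}\hat F_j(x)\le1$ for every $T$ of size $t$. The first theorem explains how this constraint produces the threshold $1/t$.

**Theorem 1.** Suppose that $P_{\max}(x)\ge p>1/t$, and put $\rho=p-1/t$. Let $F\in[0,1]^k$ be such that any $t$ of its coordinates sum to at most 1. Then $D_F=P_{\max}(x)-\sum_jP_j(x)F_j$ satisfies
$$D_F\ge\min(\Delta(x),\rho)\,(1-F_{\bar h(x)})\tag{5}$$
and
$$D_F\ge\frac\rho t\,\big(P_{\max}(x)-P_{\operatorname{argmax}_jF_j}(x)\big).\tag{6}$$

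For $t=2$, this parallels the Fisher consistency of the Crammer–Singer loss under a dominating class (Zhang 2004; Liu 2007).

### 3.2 Rates of Convergence

**Theorem 2.** Suppose that Assumptions B and C hold.

(a) If Assumption A holds with $p>1/t$, then the classifier (3) satisfies
$$Ee(\hat h)\le c\left\{\inf_{\mathbf f\in\mathcal F_0^k}e(h_{\mathbf f})+\Big(\frac{k^tV\log^4(nk)}n\Big)^{\bar\alpha}\right\},$$
where $c$ depends only on $t$, $p$, and $\delta_0$.

(b) For every $\mathbf f_0\in\mathcal F$, the minimizer of (1) satisfies
$$Ee(h_{\hat{\mathbf f}})\le2e_\psi(\mathbf f_0)+\frac{J(\mathbf f_0)}{Cn}+c\Big(\frac{kV\log(nk)}n\Big)^{\bar\alpha},$$
where $c$ depends only on $\delta_0$.

Part (b) is a bound of a standard type (Tsybakov 2004; Massart and Nédélec 2006), included as a benchmark. Part (a) gives the same power of $n$, although the Bayes rules of the subproblems need not be near $\mathcal H_T$.

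### 3.3 Lower Bounds for All Reductions

We now allow any method that reaches the model through small optimization problems.

*Definition.* An *$(m,q)$-reduction* is a possibly randomized procedure that receives $S$, $k$, $V$, the training sample, and a test input, but no description of $\mathcal F_0$. It makes at most $q$ calls and then predicts a label. In each call it specifies an arbitrary real criterion on $m$-tuples of functions, depending on everything seen so far, and receives a minimizer over $\mathcal F_0^m$. Ties are broken by a fixed ordering of tuples of functions. Its other computations are unrestricted.

Calls return entire real-valued functions. For $m=2$, the definition includes one-versus-rest, one-versus-one, output codes, trees, and their boosted versions, with any binary loss. It also includes minimizing (1) over $m$ decision functions at a time. Our scheme is a $(t,Kn^2)$-reduction. Some limit on $q$ is necessary, because $|\mathcal F_0|$ calls suffice to list $\mathcal F_0$. Hazan and Koren (2016) studied a similar oracle model for online learning.

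**Theorem 3.** Let $t\ge2$ and $0<p<1/(t-1)$. There are positive constants $\delta_0,c_1,c_2$, depending only on $t$ and $p$, with the following property. Let
$$k\ge2t-2,\qquad1\le m\le k,\qquad V\ge c_2m\log k,\qquad1\le q\le2^{V/8}.$$
For every $n$ and every $(m,q)$-reduction $\hat h$, there are a finite $S$, a class with $|\mathcal F_0|\le2^V$, and a distribution such that $\bar h=h_{\mathbf f}$ for some $\mathbf f\in\mathcal F_0^k$, $P_{\max}\ge p$, $\Delta\ge\delta_0$, and
$$Ee(\hat h)\ge\begin{cases}c_1&\text{if }m<t,\\[2pt] c_1\min\{1,\ (k/m)^t\,V/n\}&\text{if }m\ge t.\end{cases}$$

**Corollary 1.** Fix $m$, $t\ge2$, and $p\in(1/t,1/(t-1))$, and take $\delta_0$ from Theorem 3. Let $k\ge\max(m,2t-2)$ and $V\ge c\log(nk)$, with $c=c(m,t,p)$ sufficiently large. Consider all problems that satisfy Assumptions A–C with $\alpha=\infty$ and whose model contains the Bayes rule. The minimax regret among $(m,2^{V/8})$-reductions is bounded away from 0 if $m<t$. If $m\ge t$, it equals
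$$\min\{1,\ k^tV/n\}$$
up to a factor $O(\log^4(nk))$.

Thus binary problems suffice for $p>1/2$ and fail for every $p<1/2$. Even when they suffice, they require about $k$ times as many observations as ψ-learning. Each time $p$ falls through one of $1/2,1/3,1/4,\dots$, the subproblems need one more class and the sample size needs one more factor of $k$.

### 3.4 Illustrative Examples

*Example 1* (Linear classification). For $1/2<p<1$, let $\mathcal P(k,d,p)$ contain all distributions on $[0,1]^d\times[k]$ that satisfy Assumption A and have $\bar h=h_{\mathbf f}$ almost surely for some affine $\mathbf f$. Assumption B then holds with $\alpha=\infty$ and $\delta_0=2p-1$. The linear example of Liu and Shen (2006) has $P_{\max}=1-1/k$, so it belongs to this family whenever $p\le1-1/k$. We examine their conjecture over this family.

The lower bound uses the following assumption, which is implied by hypothesis 1 of Hajek, Wu, and Xu (2015). Its usual form has $\gamma=1/2$.

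*Hypothesis PC$(\gamma)$*, for fixed $0<\gamma\le1/2$. For some $\beta\in(0,1/2)$, no randomized polynomial-time test distinguishes the following two graphs with error probabilities tending to 0: a graph on $2N$ vertices with independent edges of probability $\gamma$, and the same graph with a clique added on $\lceil N^\beta\rceil$ random vertices.

A method is *polynomial-time* if both training and prediction take time polynomial in $k$ and the length of the input. It may be randomized and may output any kind of classifier.

**Theorem 4.** Constants in (a) and (b) depend only on $d$ and $p$.

(a) For $n\ge2k$, the minimax regret over $\mathcal P(k,d,p)$ lies between $c\,k/n$ and $c'k\log n/n$. For each distribution, ψ-learning meets the upper bound once $C$ is sufficiently large.

(b) With $t=2$, the classifier (3) is polynomial-time and has regret at most $c\,k^2\log^4(nk)/n$ over $\mathcal P(k,d,p)$.

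(c) Assume PC$(\gamma)$. For every $\epsilon>0$ there are $d_0$ and $p_0>1/2$ such that, for $d\ge d_0$ and $1/2<p\le p_0$, no polynomial-time method satisfies
$$\sup_{\mathcal P(k,d,p)}Ee(\hat h)\le c\,\frac{k^{2-\epsilon}\log^c(nk)}n\quad\text{for all }n,k\tag{7}$$
with any constant $c$. If PC$(\gamma)$ holds for all $\gamma$, then $p_0$ may be any number below 1.

Part (a), which reflects the dimension bound of Daniely et al. (2012), shows that the conjectured factor $k^2$ is not statistically necessary. Parts (b) and (c) show that 2 is the smallest exponent attainable in polynomial time in every fixed dimension. In particular, under PC$(\gamma)$, no polynomial-time algorithm for (1) inherits the worst-case accuracy of the global minimizer.

*Example 2* (Nonparametric boundaries). Let $\alpha=\infty$ and $p>1/t$. Suppose that for each small $\eta$ there is a class with $\log_2|\mathcal F_0|=O(\eta^{-s})$ such that some $h_{\mathbf f}$ differs from $\bar h$ with probability at most $\eta$. Taking $\eta=(k^t/n)^{1/(1+s)}$ in Theorem 2(a) gives regret of order $(k^t/n)^{1/(1+s)}\log^4(nk)$. For fixed $k$, this is the binary rate of Tsybakov (2004) up to logarithms. No smoothness of the $P_j$ is needed.

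## 4. A NUMERICAL EXAMPLE

Table 1 shows why binary comparisons can fail just below $p=1/2$. Inputs are grouped by the order of three decision functions.

*Table 1. A Three-Class Distribution With No Informative Pairwise Comparison*

| Order | Probability | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|---|
| $f_1>f_2>f_3$ | 1/3 | .48 | .13 | .39 |
| $f_1>f_3>f_2$ | 1/3 | .48 | .39 | .13 |
| $f_2>f_3>f_1$ | 1/6 | .48 | .52 | 0 |
| $f_3>f_2>f_1$ | 1/6 | .48 | 0 | .52 |

In every row the largest function identifies the Bayes class, with $P_{\max}\ge.48$ and $\Delta\ge.04$. Yet, given the outcome of any one pairwise comparison, the label distribution is always $(.48,.26,.26)$. For instance, $f_2>f_3$ selects rows 1 and 3, where class 2 has probability $(2\times.13+.52)/3=.26$. Each correct pairwise comparison is therefore independent of the label, while every constant classifier has regret at least $.04/3$.

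The same holds with .48 replaced by any $p\in(3/7,1/2)$ and the last two columns rescaled. Using this table in place of Lemma A.3 extends Theorem 3 to $k=t=3$.

## 5. DISCUSSION

A dominating class is familiar as a condition for the consistency of certain losses. Our results show that it also marks the limit of black-box reduction to binary problems, and that it is the first in a sequence of thresholds. They also quantify the advantage of simultaneous training and, in the linear model, its computational cost.

The results have limits. Theorem 3 concerns methods that must work for every $\mathcal F_0$, so an algorithm designed for a particular class may do better. For linear classification with $1/t<p<1/2$ and a sufficiently small fixed gap, our bounds place the polynomial-time exponent only between 2 and $t$. Theorem 4(c) is conditional, uses nonuniform designs, and needs a dimension that grows as $\epsilon$ decreases. We have not settled the boundary values $p=1/t$, the dependence on $k$ for finite $\alpha$, or the logarithmic factors.

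## APPENDIX: PROOFS

### Proof of Theorem 1

Suppress $x$. Let $\phi$ be the $t$th largest coordinate of $F$. Put $a_j=(F_j-\phi)_+$ for $j\in[k]$, and $a_0=1-\sum_{j\ge1}a_j$. The $t$ largest coordinates sum to $\sum_{j\ge1}a_j+t\phi\le1$, so $\phi\le a_0/t$. Since $F_j\le a_j+\phi$,
$$D_F\ge\sum_{j\ge1}a_j(P_{\max}-P_j)+\rho a_0.$$
The right side is at least $\min(\Delta,\rho)(1-a_{\bar h})$, and $a_{\bar h}\le F_{\bar h}$. This proves (5).

Let $l=\operatorname{argmax}_jF_j$. Fewer than $t$ of $a_1,\dots,a_k$ are nonzero and $a_l$ is the largest, so $a_0+ta_l\ge1$. Hence
$$D_F\ge(a_l+\rho a_0)(P_{\max}-P_l)\ge(\rho/t)(P_{\max}-P_l).\qquad\blacksquare$$

### Proof of Theorem 2

Write $P$ and $P_n$ for population and empirical means. Let $F:S\to[0,1]^k$ be such that any two coordinates sum to at most 1, and define
$$\ell_F(x,y)=I(y=\bar h(x))-F_y(x),\qquad u_F(x)=\ell_F(x,\bar h(x)).$$
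Then $|\ell_F(x,y)|\le u_F(x)\le1$.

Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs. For a finite $\mathcal V\subset\mathbb R^n$ and $\theta>0$,
$$E\max_{v\in\mathcal V}\sum_i(\zeta_iv_i-\theta v_i^2)\le\frac{\log|\mathcal V|}{2\theta}.\tag{A.1}$$
Indeed, the exponential of $2\theta$ times each sum has mean at most 1, and Jensen's inequality applies. The first lemma uses offset symmetrization, as in Liang, Rakhlin, and Sridharan (2015).

**Lemma A.1.** Suppose that Assumption B holds. Let $\mathcal A$ be a class of functions $F$ as above, and let $\rho\in(0,1]$ and $\Gamma>0$ satisfy the following conditions.

(i) $E[\ell_F(X,Y)\mid X]\ge\min(\Delta(X),\rho)\,u_F(X)$ for all $F\in\mathcal A$.

(ii) For all points $(x_i,y_i)_{i\le n}$ and all $\varepsilon>0$,
$$E\sup_{F\in\mathcal A}\sum_i\{\zeta_i\ell_F(x_i,y_i)-\varepsilon|\ell_F(x_i,y_i)|\}\le\Gamma/\varepsilon.$$

If a data-dependent $\hat F\in\mathcal A$ has $EP_n\ell_{\hat F}\le s$ with $s\ge0$, then $EP\ell_{\hat F}\le2s+c(\Gamma/n)^{\bar\alpha}$, where $c$ depends only on $\rho$ and $\delta_0$.

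*Proof.* We may assume that $\Gamma\le n$, since $P\ell_F\le1$. For $0<\varepsilon\le1$,
$$(P-P_n)\ell_F-4\varepsilon Pu_F=\big[(P-P_n)\ell_F-\varepsilon(P+P_n)u_F\big]+2\varepsilon\big[(P_n-P)u_F-\tfrac12(P+P_n)u_F\big].$$
In each bracket, replace $P$ by the mean of an independent sample, and exchange the two samples pairwise using the $\zeta_i$. The terms involving $P+P_n$ are invariant under this exchange. Thus the expected supremum of the first bracket is at most
$$\frac2nE\sup_F\sum_i\{\zeta_i\ell_F(X_i,Y_i)-\varepsilon u_F(X_i)\}\le\frac{2\Gamma}{\varepsilon n}.$$
Applying (ii) at the points $(X_i,\bar h(X_i))$ bounds that of the second bracket by $4\Gamma/n$. Consequently,
$$EP\ell_{\hat F}\le s+4\varepsilon EPu_{\hat F}+10\Gamma/(\varepsilon n).$$

For $\delta\le\rho$, condition (i) gives $\delta Pu_F\le P\ell_F+\delta P(\Delta<\delta)$. Taking $\varepsilon=\delta/8$ and rearranging,
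$$EP\ell_{\hat F}\le2s+\delta P(\Delta<\delta)+160\Gamma/(\delta n).$$
Now choose $\delta=\min(\rho,\delta_0)(\Gamma/n)^{1/(\alpha+2)}$. ∎

The next lemma applies the sampling argument of Schapire, Freund, Bartlett, and Lee (1998) at all dyadic scales. Thresholding on the square-root scale is what preserves the fast rate.

**Lemma A.2.** Let $\mathcal A$ contain all functions $F_j(x)=\min_{T\ni j}z_T\{h:h(x)=j\}$, where $|T|=t$ and each $z_T$ is a finitely supported probability measure on $\mathcal H_T$. Under Assumption C, condition (ii) holds with $\Gamma=c\,t^2KV\log^4(nk)$, where $c$ is absolute.

*Proof.* Fix the points and put $a_i=|\ell_F(x_i,y_i)|$. We have $\ell_F(x_i,y_i)=\pm a_i$ with a sign that does not depend on $F$, so this sign can be absorbed into $\zeta_i$. Moreover,
$$a_i=\begin{cases}\max_{T\ni y_i}z_T\{h(x_i)\ne y_i\}&\text{if }y_i=\bar h(x_i),\\ \min_{T\ni y_i}z_T\{h(x_i)=y_i\}&\text{otherwise.}\end{cases}$$
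At most $nK$ probabilities appear in these expressions.

A binomial proportion $\hat\pi$ from $N$ trials satisfies $P(|\sqrt{\hat\pi}-\sqrt\pi|>w)\le2e^{-Nw^2}$. This follows from Chernoff's bound, because Kullback–Leibler divergence dominates squared Hellinger distance. Put $L=\log(4nK)\ge1$. By a union bound, for every $s\ge0$ we can replace each $z_T$ by an empirical measure of $2^s$ classifiers so that the square roots of all these probabilities change by at most $\sqrt{L/2^s}$. Square roots commute with maxima and minima, so the resulting values $a_i^s$ satisfy $|\sqrt{a_i^s}-\sqrt{a_i}|\le\sqrt{L/2^s}$.

Define $b_i^s=\big(\sqrt{a_i^s}-\sqrt{L/2^s}\big)_+^2$. Then $b^0=0$ and
$$0\le a_i-b_i^s\le4\sqrt{a_iL/2^s}.$$
Hence the increments $v^s=b^s-b^{s-1}$ satisfy $(v_i^s)^2\le32a_iL/2^s$. As $F$ varies, $b^s$ takes at most $\Pi^{K2^s}$ values, where $\Pi=(nk)^{Vt}$. So $v^s$ takes at most $\Pi^{K2^{s+1}}$ values.

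Let $s_0=\lceil\log_2n\rceil$. For $1\le s\le s_0$, apply (A.1) with $\theta=\varepsilon2^s/(64s_0L)$ to obtain
$$E\sup_F\sum_i\Big(\zeta_iv_i^s-\frac{\varepsilon a_i}{2s_0}\Big)\le\frac{64s_0LK\log\Pi}\varepsilon.$$
The remainder satisfies $0\le a_i-b_i^{s_0}\le4\sqrt{a_iL/n}\le\varepsilon a_i/2+8L/(\varepsilon n)$. Summing shows that (ii) holds with the constant $64s_0^2LK\log\Pi+8L$, which is at most the stated $\Gamma$. ∎

*Proof of part (a).* We use the following bound (Cesa-Bianchi and Lugosi 2006, thm. 2.2). For at most $K$ experts with losses in $[0,1]$, exponential weights with rate $\eta$ incur, over $R$ rounds, a total weighted loss exceeding that of the best expert by at most $(\log K)/\eta+\eta R/8$.

Apply this to observation $i$, with experts $T\ni Y_i$, losses $I(h_T^r(X_i)=Y_i)$, and $\eta=-\log(1-1/n)\in[1/n,2/n]$. It gives
$$\frac1R\sum_r\sum_{T\ni Y_i}\lambda_i^r(T)\,I(h_T^r(X_i)=Y_i)\le\hat F_{Y_i}(X_i)+\frac{1+\log K}n.$$
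Average over $i$ and fix $\mathbf f\in\mathcal F_0^k$. By (2), replacing every $h_T^r$ with $h_{\mathbf f,T}$ cannot increase the averaged left side. If $h_{\mathbf f}(X_i)=Y_i$, then $h_{\mathbf f,T}(X_i)=Y_i$ for every $T\ni Y_i$. The averaged left side is therefore at least $P_nI(h_{\mathbf f}(X)=Y)$, and
$$EP_n\ell_{\hat F}\le e(h_{\mathbf f})+(1+\log K)/n.$$
Conditions (i) and (ii) hold by (5) and Lemma A.2. By (6), $e(\hat h)\le(t/\rho)P\ell_{\hat F}$. Lemma A.1 gives the result, the term $(1+\log K)/n$ being absorbed into the rate.

*Proof of part (b).* Let $\mathcal A$ consist of the vectors $F_j=I(h_{\mathbf f}=j)$, for which $P\ell_F=e(h_{\mathbf f})$. Condition (i) holds with $\rho=1$. Since $\ell_F^2=|\ell_F|$, (A.1) gives (ii) with $\Gamma=kV\log(nk)/2$. A misclassified observation has ψ-loss 2, so comparing (1) at $\hat{\mathbf f}$ and $\mathbf f_0$ gives $EP_n\ell_{\hat F}\le e_\psi(\mathbf f_0)+J(\mathbf f_0)/(2Cn)$. Apply Lemma A.1. ∎

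### Proof of Theorem 3

We hide the true decision vector among many independent copies. Two lemmas ensure that fewer than $t$ of its values at an input reveal almost nothing about the label. The first is a construction in the spirit of bounded indistinguishability (Bogdanov, Ishai, Viola, and Williamson 2016), with the added requirement that the top-ranked class be the Bayes class. For a ranking $\sigma$, let $\operatorname{top}(\sigma)$ be its first element and $\sigma|_A$ its restriction to $A$.

**Lemma A.3.** Let $t\ge2$, $p<1/(t-1)$, and $g=2t-2$. There is a joint distribution of a ranking $\sigma$ of $[g]$ and a label $Y'\in[g]$ such that:

(i) given $\sigma$, the label $\operatorname{top}(\sigma)$ is the unique most probable label and has probability at least $p$;

(ii) $\sigma|_A$ is independent of $Y'$ whenever $|A|<t$;

(iii) every class is on top with positive probability.

*Proof.* For $t=2$, take $\sigma$ uniform and $Y'=\operatorname{top}(\sigma)$. Otherwise put $a=t-1\ge2$, and split $[g]$ into sets $U$ and $U'$ of size $a$. Call a real function $\varphi$ on rankings *invisible* if $\sum_\sigma\varphi(\sigma)\xi(\sigma|_A)=0$ for all $|A|\le a$ and all functions $\xi$.

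We claim that every function on the rankings with top in $U$ extends to an invisible function. Fix such a ranking $\sigma$, with top $j$, and represent it by distinct scores. For each $B\subset\{j\}\cup U'$, form a ranking $\sigma^B$ as follows. If $j\in B$, lower its score to a fixed value below all original scores. Raise the score of each $l\in B\cap U'$ to a fixed value above all original scores, using distinct values for distinct $l$. With $\mathbf 1_\sigma$ denoting the indicator of $\sigma$, put
$$\varphi=\sum_B(-1)^{|B|}\mathbf 1_{\sigma^B}.$$
A set $A$ of size at most $a$ misses an element of $\{j\}\cup U'$. Toggling that element in $B$ reverses the sign and preserves $\sigma^B|_A$. Hence $\varphi$ is invisible.

If $B$ meets $U'$, then $\sigma^B$ has its top in $U'$. On rankings with top in $U$, therefore, $\varphi=\mathbf 1_\sigma-\mathbf 1_{\sigma'}$, where $\sigma'$ is $\sigma$ with its top moved to the bottom. Repeat the construction with $\sigma'$, and continue until the top lies in $U'$, which takes at most $a$ steps. The sum of these invisible functions telescopes to $\mathbf 1_\sigma$ on rankings with top in $U$. Linearity proves the claim. The same claim holds for $U'$.

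For each $y\in[g]$, choose an invisible $\varphi_y$ that equals $I(\operatorname{top}(\sigma)=y)$ on the rankings whose top is in the same half as $y$. Let $\Lambda\ge1$ bound all $|\varphi_y|$. Choose $0<\varepsilon<1/2$ with $a(1+2\varepsilon)\le1/p$, and put $\eta=\varepsilon/(4\Lambda)$. Let $\mu(\sigma)=1$ if the top is in $U$, and $\mu(\sigma)=\eta$ otherwise. Give $(\sigma,y)$ probability proportional to
$$\nu_y(\sigma)=\begin{cases}\mu(\sigma)+(\eta/\Lambda)\varphi_y(\sigma),&y\in U,\\ \varepsilon\mu(\sigma)+4\eta\,\varphi_y(\sigma),&y\in U'.\end{cases}$$

If the top is in $U$, its weight is $1+\eta/\Lambda$. The other labels in $U$ have weight 1, and those in $U'$ have weights in $[0,2\varepsilon]$. The top is thus the unique mode, with probability at least $1/\{a(1+2\varepsilon)\}\ge p$.

If the top is in $U'$, its weight is $(4+\varepsilon)\eta$. The other labels in $U'$ have weight $\varepsilon\eta$, and those in $U$ have weights in $[0,2\eta]$. The top is again the unique mode, with probability at least $(4+\varepsilon)/(4+a\varepsilon+2a)\ge1/a$, since $a\ge2$.

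All weights are therefore nonnegative, and (i) and (iii) hold. By invisibility, the marginal of $\nu_y$ on $\sigma|_A$ is proportional to that of $\mu$ for every $y$. This proves (ii). ∎

The second lemma converts ranks into scores that reveal little beyond their relative order. Such sequences were constructed by Jakobsen, Sørensen, and Conitzer (2016). We include a short proof.

**Lemma A.4.** For every $g$ and $\varepsilon>0$, there is a random vector of positive integers $Z_1>\dots>Z_g$ such that any two subvectors $Z_B$ and $Z_{B'}$ of equal length have distributions within $\varepsilon$ in total variation.

*Proof.* Consider a zero-sum game. One player chooses a decreasing $g$-tuple $z$ from $[N]$. The other chooses, for each of the at most $4^g$ pairs $(B,B')$, a $[0,1]$-valued function $\xi_{B,B'}$ on decreasing $|B|$-tuples. The payoff is $\sum_{B,B'}\{\xi_{B,B'}(z_B)-\xi_{B,B'}(z_{B'})\}$.

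Given these functions, color each subset of $[N]$ of size at most $g$ by their values on it, rounded down to multiples of $4^{-g}\varepsilon$. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem supplies a $g$-set whose subsets of each size share a color. Its payoff is at most $\varepsilon$. By the minimax theorem, some distribution on $z$ has expected payoff at most $\varepsilon$ against all choices of functions. The maximum over these choices is the sum of the total variation distances. ∎

*Step 1: The random problem.* Take the distribution of Lemma A.3. Let $\delta_0>0$ be its smallest lead of the top label over another label. Let $\pi_y=P(Y'=y)$, $B_0=1/\min_y\pi_y$, and
$$\beta_0=P(Y'=\operatorname{top}(\sigma))-\max_y\pi_y.$$
Properties (i) and (iii) imply $B_0<\infty$ and $\beta_0>0$. Put $M=\lfloor2^V/k\rfloor$, which is at least $\max(2,2^V/(2k))$ for large $c_2$. Take $Z$ from Lemma A.4 with $\varepsilon=1/(nM)$.

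Let $S$ consist of a point $x_0$ and all pairs $(G,w)$, where $G:[g]\to[k]$ is injective and $w\in[N]$. Let $X=x_0$ with probability $1-\omega$, and otherwise let $X$ be uniform on the pairs. Here $\omega=1$ if $m<t$, and otherwise
$$\omega=\min\Big\{1,\ \frac{(k/m)^t\,V}{8B_02^gn}\Big\}.$$

Generate independent vectors $\mathbf f^1,\dots,\mathbf f^M$ as follows. At $x_0$, each equals $(1,0,\dots,0)$. At $x=(G,w)$, draw a ranking $\sigma^\theta(x)$ and a copy of $Z$, independently of each other and across $(\theta,x)$. If $a\in[g]$ has rank $r$, set $f^\theta_{G(a)}(x)=Z_r$. Classes outside the image of $G$ get score 0. Let $\mathcal F_0=\{f_j^\theta:j\in[k],\theta\in[M]\}$.

Choose $\theta^*$ uniformly from $[M]$. The label at $x_0$ is 1. The label at $x=(G,w)$ is $G(Y')$, where $Y'$ is drawn conditionally on $\sigma^{\theta^*}(x)$. Every realization has $|\mathcal F_0|\le2^V$, $\bar h=h_{\mathbf f^{\theta^*}}$, $P_{\max}\ge p$, and $\Delta\ge\delta_0$. It suffices to bound the regret averaged over realizations.

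From now on, condition on the test input $X$ being different from $x_0$, and denote the resulting law by $\mathbb P_1$. Let $\mathbb P_0$ be the same law, except that each training $Y'$ is drawn from $\pi$ independently of everything else. Write $\mathbf X=(X_1,\dots,X_n,X)$. Let $\mathcal D$ be the event that the entries of $\mathbf X$ other than $x_0$ are distinct. Choose $N$ so large that $\mathbb P_1(\mathcal D^c)\le\beta_0/4$.

*Step 2: A run without the true vector.* Define the *pruned run* by answering all calls from $\mathcal F^-=\{f_j^\theta:\theta\ne\theta^*\}$. For $r\le q$ and $T\subset[k]$ of size $m$, let $\mathcal E_{r,T}$ be the event that the answer to its $r$th call would change if $\{f_j^{\theta^*}:j\in T\}$ were added to $\mathcal F^-$. Let $\mathcal E$ be the union of these events. An answer contains at most $m$ functions, so by induction the actual and pruned runs coincide outside $\mathcal E$.

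Call $\theta$ *exposed* if the actual run receives a function that is a coordinate of $\mathbf f^\theta$ and of no other vector. At most $mq$ indices are exposed. On $\mathcal E$, consider the first $r$ for which some $\mathcal E_{r,T}$ occurs. Both runs make the same $r$th call, and the actual answer lies outside $(\mathcal F^-)^m$. Thus $\theta^*$ is exposed. Under $\mathbb P_0$, the index $\theta^*$ is independent of the vectors, of $\mathbf X$, and of the actual run. Hence
$$\mathbb P_0(\mathcal E_{r,T}\mid\mathbf X)\le mq/M.\tag{A.2}$$

*Step 3: Change of measure.* Fix $r$, $T$, and $\mathbf X\in\mathcal D$. The event $\mathcal E_{r,T}$ involves $\mathbf f^{\theta^*}$ only through $\mathbf f_T^{\theta^*}=(f_j^{\theta^*})_{j\in T}$. Under either law, the pairs $(Y_i,\mathbf f_T^{\theta^*}(X_i))$ with $X_i\ne x_0$ are mutually independent. They are also independent of the remaining variables that determine the event: $\theta^*$, the other vectors, the values of $\mathbf f_T^{\theta^*}$ elsewhere, and the randomness of the procedure. These remaining variables have the same distribution under both laws.

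Consider $X_i=(G,w)$, and put $A=G^{-1}(T)$. The scores $\mathbf f_T^{\theta^*}(X_i)$ are determined by $\sigma|_A$ and the subvector of $Z$ at the ranks occupied by $A$. Since $Z$ is independent of $(\sigma,Y')$, replacing this subvector by $(Z_1,\dots,Z_{|A|})$ changes the distribution of the pair by at most $\varepsilon$ under either law.

After this replacement, the pair is the same randomized function of $(Y',\sigma|_A)$ under both laws. The likelihood ratio of $(Y',\sigma|_A)$ is 1 if $|A|<t$, by Lemma A.3(ii), and it is always at most $B_0$. Let $n_T$ count the training inputs with $|A|\ge t$. By (A.2),
$$\mathbb P_1(\mathcal E_{r,T}\mid\mathbf X)\le n\varepsilon+B_0^{n_T}(mq/M+n\varepsilon)\le3B_0^{n_T}mq/M.$$

For uniform $G$, the probability that $|A|\ge t$ is at most $2^g(m/k)^t$, and it is 0 if $m<t$. Since $n_T$ is binomial, the choice of $\omega$ gives $EB_0^{n_T}\le e^{V/8}\le2^{V/4}$. Summing over at most $qk^m$ pairs $(r,T)$,
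$$\mathbb P_1(\mathcal E\cap\mathcal D)\le6mk^{m+1}2^{-V/2}\le\beta_0/4,$$
provided that $c_2$ is large enough.

*Step 4: The regret.* Given $\mathbf X\in\mathcal D$, the prediction of the pruned run is independent of $\sigma^{\theta^*}(X)$. Its expected regret at $X$ is therefore at least $\beta_0$. Pointwise regret lies in $[0,1]$, so the actual run has expected regret at least
$$\beta_0\,\mathbb P_1(\mathcal D)-\mathbb P_1(\mathcal E\cap\mathcal D)\ge\beta_0/2.$$
Removing the conditioning on $X\ne x_0$ gives $Ee(\hat h)\ge\omega\beta_0/2$. ∎

### Proof of Corollary 1

The lower bounds are those of Theorem 3. For large $c$ we have $Kn^2\le2^{V/8}$, so the scheme of Section 2.2 is admissible when $m\ge t$. Theorem 2(a) gives the upper bound. ∎

### Proof of Theorem 4

*Part (a).* Let $\bar h=h_{\mathbf f}$ almost surely, and consider the scores $\eta^{-2}(f_j-j\eta)$. At each $x$, the class $h_{\mathbf f}(x)$ leads all others by at least 1 once $\eta$ is small. Dominated convergence gives $\inf_{\mathbf f_0}e_\psi(\mathbf f_0)=0$. Subtracting the mean score enforces a sum-to-zero constraint if one is imposed. Theorem 2(b) now gives the uniform upper bound for $J=0$, and the assertion about large $C$ for general $J$.

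For the lower bound, let $X$ be uniform. Divide its first coordinate at the points $\vartheta_j=j/k+w_j/n$, $j<k$, where the $w_j$ are independent fair bits. These $k$ intervals are induced by $f_j(x)=\sum_{l<j}(x_1-\vartheta_l)$. Give the corresponding class probability $p$, and divide the rest equally. With probability $(1-1/n)^n\ge1/4$, the strip $j/k\le x_1<j/k+1/n$ contains no observation. The data are then independent of $w_j$, and the expected regret on the strip is at least $(2p-1)/(2n)$. Summing over strips gives $(2p-1)(k-1)/(8n)$.

*Part (b).* This follows from Theorem 2(a) and Section 2.3.

*Part (c).* We turn a method satisfying (7) into a test for a planted clique. Random grouping of vertices was used by Awasthi, Charikar, Lai, and Risteski (2015) for online learning. The conversion of edges into counts follows Hajek et al. (2015).

Assume without loss of generality that $\epsilon<1$, and fix an integer $b>6/\epsilon$. Put
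$$r=\gamma^{-1/b},\qquad p_0=\frac{\sqrt r}{1+\sqrt r},\qquad d_0=4b+4.$$
Then $p_0>1/2$, and $p_0\to1$ as $\gamma\to0$. Padding with zeros and inclusion of the models reduce the claim to $d=d_0$ and $p=p_0$. For a graph on $2N$ vertices, set
$$\kappa=\lceil N^\beta\rceil,\qquad k=2\lceil\kappa^{1+2/b}\rceil,\qquad\lambda=\kappa^{-2/b},\qquad n=\lfloor\lambda N^2\rfloor.$$

*Step 1: Building a sample.* Split the vertices into left and right halves, each indexed by $[N]$. Independently assign to each left vertex $a$ a uniform class $i(a)\in\{1,\dots,k/2\}$, and to each right vertex $a'$ a uniform class $j(a')\in\{k/2+1,\dots,k\}$. Associate with the *cell* $(a,a')$ the input
$$x(a,a')=\Big(\frac ik,\frac{i^2}{k^2},\frac jk,\frac{j^2}{k^2},\frac aN,\dots,\frac{a^{2b}}{N^{2b}},\frac{a'}N,\dots,\frac{a'^{2b}}{N^{2b}}\Big),$$
where $i=i(a)$ and $j=j(a')$.

Let $Q_0$ be the Poisson$(\lambda)$ distribution. Let $Q_1$ be Poisson$(r\lambda)$ with all mass above $b$ moved to 0. For large $N$ we have $\gamma Q_1\le Q_0$ pointwise. At $1\le s\le b$ this follows from $\gamma r^s\le1$, and at 0 it follows from $\gamma\le1/2\le e^{-\lambda}$. Hence $Q_2=(Q_0-\gamma Q_1)/(1-\gamma)$ is a probability distribution.

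Independently for each cell, create a Poisson$(\sqrt r\lambda)$ number of observations with label $i(a)$. Also create observations with label $j(a')$, their number drawn from $Q_1$ if the edge $(a,a')$ is present and from $Q_2$ otherwise. Shuffle all observations and train the method on the first $n$. If there are fewer than $n$, report no clique. All sampling can be done in polynomial time with total variation error $o(1)$.

*Step 2: The planted case.* Let $L$ and $L'$ be the two halves of the clique. With probability tending to 1, both have at least $\kappa/3$ vertices. The probability that some class receives more than $b$ clique vertices is at most $k(2\kappa/k)^{b+1}\le2/\kappa$. Condition on a clique and an assignment for which both halves are this large and no class receives more than $b$.

Outside $L\times L'$, the counts of label $j(a')$ are independent with distribution exactly $Q_0$. On $L\times L'$ they have distribution $Q_1$. Replacing $Q_1$ by Poisson$(r\lambda)$ changes the joint distribution by at most $\kappa^2(r\lambda)^{b+1}=o(1)$.

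After this replacement, all counts are independent Poisson variables, with total mean between $2\lambda N^2$ and $2r\lambda N^2$. Up to total variation $o(1)$, the training sample therefore consists of $n$ independent draws from the distribution $P$ proportional to these means. At each cell, $P$ has two labels with odds $\sqrt r$ to 1. The more probable label is $j(a')$ on $L\times L'$ and $i(a)$ elsewhere. Thus $P_{\max}=p_0$.

*Step 3: The Bayes rule is linear.* For each class $y$, let $A_y(z)=\prod_s(z-s)^2$, the product being over the clique vertices assigned to $y$. An empty product is 1. This polynomial has degree at most $2b$, and its values on $[N]$ are integers in $[0,N^{2b}]$. With $W=N^{2b}+1$, define
$$f_y=\begin{cases}A_y(a)-W(i-y)^2,&y\le k/2,\\ \tfrac12-A_y(a')-W(j-y)^2,&y>k/2.\end{cases}$$
These are affine functions of $x(a,a')$. At any cell, $f_i\ge0$, and all scores other than $f_i$ and $f_j$ are negative. Also,
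$$f_j-f_i=\tfrac12-A_i(a)-A_j(a'),$$
which is positive on $L\times L'$ and negative elsewhere. Hence $P\in\mathcal P(k,d_0,p_0)$.

*Step 4: The test.* Each cell on which $\hat h$ differs from the Bayes rule contributes at least $(\sqrt r-1)/(2rN^2)$ to the regret. By (7), the expected number of such cells under sampling from $P$ is
$$O(k^{2-\epsilon}\lambda^{-1}\log^cN)=O(\kappa^{2-\epsilon+6/b}\log^cN)=o(\kappa^2).$$

Mark a cell if $\hat h$ predicts $j(a')$ there. Let $\hat L$ and $\hat L'$ be the sets of left and right vertices that lie in at least $\kappa/6$ marked cells. Report a clique if both sets have size at least $\kappa/4$ and the edge density between them is at least $3/4$.

In the planted case, each vertex of $\hat L\mathbin\triangle L$ lies in at least $\kappa/6$ wrongly predicted cells. Hence $|\hat L\mathbin\triangle L|=o_p(\kappa)$, and similarly on the right. The test therefore reports a clique with probability tending to 1.

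Without a planted clique, a positive report implies, by averaging, that there are sets of exactly $s=\lceil\kappa/4\rceil$ left and right vertices with edge density at least $3/4$. By Hoeffding's inequality and a union bound, this has probability at most $N^{2s}e^{-s^2/8}\to0$. The test runs in polynomial time, contradicting PC$(\gamma)$. ∎
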